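\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{assC}{Assumption C}
\theoremstyle{definition}
\newtheorem{prob}{Problem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\by}{\mathbf{y}}
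\newcommand{\bg}{\mathbf{g}}

\title{\bf A Short Proof of the $\varepsilon$-Stackelberg-Nash Property in a Linear-Quadratic Mean Field Game with Partial Information and Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We revisit the linear-quadratic game of Si and Shi, in which one leader and $N$ followers are driven by a common noise that none of them observes. The coefficients are bounded, the state weights are nonnegative, the control weights are uniformly positive, and the followers' consistency system is assumed solvable. We give a short proof that every equilibrium of the limiting problem is an $\varepsilon$-Stackelberg-Nash equilibrium of the finite game. The proof consists of one coupling estimate, a completed square for the followers and an orthogonal projection for the leader. It improves $\varepsilon$ from $O(1/\sqrt N)$ to $O(1/N)$. The original statement needs a correction: an example shows that its Hamiltonian system for the leader can give a suboptimal strategy. We supply a system that is sufficient for optimality in general. We also show that the original one is valid, up to misprints, when the coefficient of the common noise in a follower's equation has no term in that follower's own state or control.

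\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg game, mean field game, partial information, common noise, approximate equilibrium

\section{Introduction}

In a large population, an agent interacts with the others mainly through their average. The theory of {\it mean field games} (MFGs), due to Lasry and Lions \cite{LL} and Huang et al. \cite{HMC}, replaces this average by a limit term, solves the resulting control problem, and identifies the limit term through a {\it consistency condition} (CC). One must then verify that the strategies so obtained are nearly optimal in the finite population. That verification is the subject of this paper.

When the agents observe only some of the noises, their strategies involve filters of the adjoint processes. For {\it linear-quadratic} (LQ) models, Huang and Wang \cite{HW} and Li et al. \cite{LNW} treated such partial information, and Bensoussan et al. \cite{BFH} treated partial observation with common noise.

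In a Stackelberg game, the leader commits to a strategy and the followers react. Yong \cite{Yong} developed the stochastic LQ theory, and Nourian et al. \cite{NCMH} and Moon and Ba\c{s}ar \cite{MB} considered many followers. Si and Shi \cite{SS} combined this hierarchy with partial information and common noise. Their main result, \cite[Theorem 4.1]{SS}, states that the limiting strategies form an $\varepsilon$-Stackelberg-Nash equilibrium. The proof bounds the profitable deviations a priori and then uses six lemmas to compare states and costs in three situations: at equilibrium, when a follower deviates, and when the leader deviates. It yields $\varepsilon=O(1/\sqrt N)$. We know of no other proof of this result, and similar comparison schemes are used in recent work on related models \cite{CS,FMP}. For LQ Nash games without a leader, Huang and Yang \cite{HY} reached $O(1/N)$ by rescaling large Riccati systems. For uncoupled dynamics, Cong et al. \cite{CSW} obtained exact decentralized equilibria by conditioning the state average on each agent's information.

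Our contributions are the following.
\begin{itemize}
\item We prove the $\varepsilon$-Stackelberg-Nash property from a single estimate (Theorem \ref{main}). The hypotheses are the standing assumptions of \cite{SS} on the coefficients and the existence of the limiting strategies. No a priori bound on deviations is needed, and nothing is estimated when the leader deviates.
\item The same argument gives $\varepsilon=O(1/N)$, even if the deviating follower observes the individual noises of all followers.
\item We correct the statement. The proof in \cite[Section 4]{SS} rests on the leader's strategy being optimal in the limiting problem, but the theorem specifies that strategy through the Hamiltonian system \cite[(3.35)]{SS}. With that system the theorem is false in general (Example \ref{ex}). We prove it for all coefficients with a corrected system, and with the original system, up to misprints, when $\widetilde C_1=\widetilde D_1=0$.
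\end{itemize}

The tools are classical. Our estimate is the synchronous coupling used for propagation of chaos \cite{Sz}. The completed square is the usual bound on the suboptimality of a strongly convex function by its squared gradient \cite{Po}. Conditioning the state average is close in spirit to \cite{CSW}, and treating the followers' optimality condition as a constraint for the leader follows \cite{Yong}. The simplification comes from the way these tools are combined.

Section 2 describes the game. Section 3 checks that the Hamiltonian systems give optimal strategies in the limit. Section 4 proves the main theorem. Section 5, on which that proof does not depend, examines the system printed in \cite{SS}, and Section 6 concludes.

\section{Problem formulation}

Fix $T>0$ and independent standard Brownian motions $W,W_0,W_1,\dots,W_N$, with augmented filtration $\F_t$. Superscripts name the generators of smaller filtrations, as in $\F_t^{W}$ and $\F_t^{W,W_0}$. We put $\F_t^i:=\F_t^{W,W_0,W_i}$, $\mathcal G_t^f:=\F_t^{W_1,\dots,W_N}$ and $\|f\|^2:=\E\int_0^T|f|^2dt$. The space $L^2_{\mathcal H}$ consists of the $\mathcal H_t$-progressive processes with $\|f\|<\infty$.

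The index $i$ runs over the followers $1,\dots,N$, and $k$ runs over all agents $0,\dots,N$, where $0$ is the leader. We group the scalar coefficients of \cite{SS} into triples,
\[
\bA_k:=(A_k,C_k,\widetilde C_k),\quad \bB_k:=(B_k,D_k,\widetilde D_k),\quad \bE_k:=(E_k,F_k,\widetilde F_k),\quad \bb_k:=(b_k,\sigma_k,\widetilde\sigma_k),
\]
and set $d\bw_k:=(dt,dW_k,dW)$. All followers have the coefficients of follower $1$. With $x^{(N)}:=\frac1N\sum_i x_i$ and $\xi_0,\xi\in\mathbb R$, the states satisfy
\begin{equation}\label{state}
dx_k=\big(\bA_kx_k+\bB_ku_k+\bE_kx^{(N)}+\bb_k\big)\cdot d\bw_k,\qquad x_0(0)=\xi_0,\quad x_i(0)=\xi.
\end{equation}
The decentralized control sets are $\U_0^{l,d}:=L^2_{\F^{W_0}}$ and $\U_i^{f,d}:=L^2_{\F^{W_i}}$. A follower's centralized set is $\U_i^{f,c}:=L^2_{\mathcal G^f}\supset\U_i^{f,d}$. For a fixed $\lambda\in[0,1]$, the costs are
\begin{align*}
\cJ_0&=\frac12\E\bigg\{\int_0^T\Big[R_0u_0^2+Q_0\big(x_0-x^{(N)}\big)^2\Big]dt+G_0x_0(T)^2\bigg\},\\
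\cJ_i&=\frac12\E\bigg\{\int_0^T\Big[R_1u_i^2+Q_1\big(x_i-\lambda x_0-(1-\lambda)x^{(N)}\big)^2\Big]dt+G_1x_i(T)^2\bigg\}.
\end{align*}

\begin{assumption}\label{A1}
The coefficients $\bA_k,\bB_k,\bE_k,\bb_k$ are bounded measurable deterministic functions of $t$.
\end{assumption}
\begin{assumption}\label{A2}
The weights $Q_0,Q_1,R_0,R_1$ are bounded measurable deterministic functions, with $Q_0,Q_1\ge0$ and with $R_0,R_1$ bounded below by a positive constant. The constants $G_0,G_1$ are nonnegative.
\end{assumption}

\begin{prob}\label{P}
Find reactions $u_i^*[u_0]$ that form a Nash equilibrium among the followers for each $u_0$, and a control $u_0^*$ that minimizes the leader's cost when the followers react in this way.
\end{prob}

Let $\mathbb H:=L^2(\Omega\times[0,T])^2\times L^2(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Then $\cJ_k=\frac12|\cY_k|^2$, where
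\begin{equation}\label{Y}
\begin{aligned}
\cY_0&:=\Big(\sqrt{R_0}\,u_0,\ \sqrt{Q_0}\,\big(x_0-x^{(N)}\big),\ \sqrt{G_0}\,x_0(T)\Big),\\
\cY_i&:=\Big(\sqrt{R_1}\,u_i,\ \sqrt{Q_1}\,\big(x_i-\lambda x_0-(1-\lambda)x^{(N)}\big),\ \sqrt{G_1}\,x_i(T)\Big).
\end{aligned}
\end{equation}

The letter $K$ denotes constants that depend only on $T$, on $\bA_k,\bB_k,\bE_k$ and on the weights. Besides the well-posedness in $L^2$ of linear forward and backward stochastic equations \cite[Chapters 1 and 7]{YZ}, we use two standard facts.
\begin{itemize}
\item[(S1)] If $dy=(\bA_ky+\mathbf f)\cdot d\bw_k$ and $y(0)=0$, with $\mathbf f\in L^2_\F$, then $\E|y(t)|^2\le K\,\E\int_0^t|\mathbf f|^2ds$. This follows from It\^o's formula for $y^2$ and Gronwall's inequality.
\item[(S2)] Let $\mathcal H_t$ be generated by some of the Brownian motions, and let $f\in L^2_\F$. Then $\E[f(t)|\mathcal H_T]=\E[f(t)|\mathcal H_t]$. Moreover, $\E[\int_0^tf\,dV|\mathcal H_t]$ equals $\int_0^t\E[f(s)|\mathcal H_s]\,dV$ if $V$ is time or a generator of $\mathcal H$, and equals $0$ if $V$ is one of the other Brownian motions. This is clear for step processes and extends by the It\^o isometry; see \cite[Lemma 5.4]{Xi}.
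\end{itemize}

\section{Limiting Stackelberg-Nash equilibria}

Replacing $x^{(N)}$ by a process $z$ gives the auxiliary states
\begin{equation}\label{frozen}
d\bar x_k=\big(\bA_k\bar x_k+\bB_ku_k+\bE_kz+\bb_k\big)\cdot d\bw_k,\qquad \bar x_0(0)=\xi_0,\quad \bar x_i(0)=\xi.
\end{equation}
Define $Y_k$ by (\ref{Y}) with $\bar x_k$ and $z$ in place of $x_k$ and $x^{(N)}$. The limiting costs are $J_k:=\frac12|Y_k|^2$. With $z$ held fixed, adding $h$ to $u_i$ adds to $Y_i$ the vector
\begin{equation}\label{L}
L_ih:=\big(\sqrt{R_1}\,h,\ \sqrt{Q_1}\,\eta^h,\ \sqrt{G_1}\,\eta^h(T)\big),\quad\text{where } d\eta^h=(\bA_1\eta^h+\bB_1h)\cdot d\bw_i,\quad \eta^h(0)=0.
\end{equation}

Both results of this section come from one duality formula. Let $y$ be as in (S1), let $\bp=(p,q,\widetilde q)$, and suppose that
$dp=-(\bA_k\cdot\bp-c)dt+q\,dW_k+\widetilde q\,dW+dM$.
Here $M$ is a stochastic integral against the remaining Brownian motions, and all integrands are square integrable. It\^o's formula for $py$ gives
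\begin{equation}\label{dual}
\E[p(T)y(T)]=\E\int_0^T(cy+\bp\cdot\mathbf f)\,dt.
\end{equation}

\subsection{Open-loop decentralized strategies of the followers}

Given $u_0\in\U_0^{l,d}$, the followers' strategies in \cite[(3.5)--(3.7)]{SS} are
\begin{equation}\label{ui}
u_i^*=R_1^{-1}\bB_1\cdot\hat\bp_i,\qquad \bp_i:=(p_i,q_i,\widetilde q_i),\quad \hat\bp_i:=\E[\bp_i|\F_t^{W_i}].
\end{equation}
Here $\bar x_0$ and $\bar x_i$ solve (\ref{frozen}) with controls $u_0$ and $u_i^*$, and $(\bp_i,q_{i,0})\in L^2_{\F^i}$ and $z$ solve the CC system
\begin{equation}\label{CC}
\left\{\begin{aligned}
dp_i&=-\big[\bA_1\cdot\bp_i-Q_1\big(\bar x_i-\lambda\bar x_0-(1-\lambda)z\big)\big]dt+q_i\,dW_i+\widetilde q_i\,dW+q_{i,0}\,dW_0,\\
p_i(T)&=-G_1\bar x_i(T),\qquad z=\E[\bar x_i|\F_t^W].
\end{aligned}\right.
\end{equation}
The next assumption says only that these strategies exist, as the statement of \cite[Theorem 4.1]{SS} presupposes.

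\begin{assC}
For every $u_0\in\U_0^{l,d}$, the system (\ref{ui})--(\ref{CC}) with $i=1$ has a solution.
\end{assC}

Fix one solution for each $u_0$. Substituting $W_i$ for $W_1$ gives a solution for every $i$, with the same $z$ and $\bar x_0$, and defines the reactions $u_i^*[u_0]$. We write $\cJ_0(u_0)$ and $J_0(u_0)$ for the leader's costs under these reactions. By (S2) and uniqueness for linear equations, the condition $z=\E[\bar x_i|\F_t^W]$ is equivalent to
\begin{equation}\label{z}
dz=\big[(A_1+E_1)z+B_1m+b_1\big]dt+\big[(\widetilde C_1+\widetilde F_1)z+\widetilde D_1m+\widetilde\sigma_1\big]dW,\quad z(0)=\xi,\quad m:=\E u_i^*.
\end{equation}

\begin{thm}\label{thmF}
Under Assumptions \ref{A1}, \ref{A2} and C, the reactions to any $u_0\in\U_0^{l,d}$ satisfy
\begin{equation}\label{FOC}
\langle Y_i,L_ih\rangle=0\qquad\text{for all }h\in\U_i^{f,c}.
\end{equation}
\end{thm}
\begin{proof}
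Formula (\ref{dual}) for $p_i$ and $\eta^h$ gives $\langle Y_i,L_ih\rangle=\E\int_0^T(R_1u_i^*-\bB_1\cdot\bp_i)h\,dt$. The noises of the other followers are independent of $\F_t^i$, so $\E[\bp_i|\mathcal G_t^f]=\hat\bp_i$. The integral therefore vanishes by (\ref{ui}).
\end{proof}

\subsection{Open-loop decentralized strategy of the leader}

The leader minimizes $J_0$ subject to (\ref{FOC}). Attaching a multiplier $\nu\in\U_1^{f,d}$ to this constraint leads to the strategy
\begin{equation}\label{u0}
u_0^*=R_0^{-1}\bB_0\cdot\check\by_0,\qquad \by_0:=(y_0,z_0,\widetilde z_0),\quad\check\by_0:=\E[\by_0|\F_t^{W_0}],
\end{equation}
and to the Hamiltonian system
\begin{equation}\label{H}
\left\{\begin{aligned}
dy_0&=-\big[\bA_0\cdot\by_0-Q_0(\bar x_0-z)+\lambda Q_1\bar\eta\big]dt+z_0\,dW_0+\widetilde z_0\,dW,\\
dg&=-\Big\{\bA_1\cdot\bg-Q_1\eta+\E\big[\Gamma+\bE_1\cdot\bg+(1-\lambda)Q_1\eta\,\big|\F_t^W\big]\Big\}dt+g_1\,dW_1+\widetilde g\,dW,\\
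d\eta&=(\bA_1\eta+\bB_1\nu)\cdot d\bw_1,\qquad \nu=R_1^{-1}\bB_1\cdot\E[\bg|\F_t^{W_1}],\\
y_0(T)&=-G_0\bar x_0(T),\qquad g(T)=-G_1\eta(T),\qquad\eta(0)=0.
\end{aligned}\right.
\end{equation}
Here $\bg:=(g,g_1,\widetilde g)$, $\bar\eta:=\E[\eta|\F_t^W]$ and $\Gamma:=\bE_0\cdot\by_0+Q_0(\bar x_0-z)$. The processes $\bar x_0$ and $z$ are those produced by $u_0^*$ and the reactions to it. Formula (\ref{u0}) is that of \cite{SS}, while (\ref{H}) replaces \cite[(3.35)]{SS}.

\begin{thm}\label{thmL}
Under Assumptions \ref{A1}, \ref{A2} and C, if (\ref{u0})--(\ref{H}) has an adapted square integrable solution, then $u_0^*$ minimizes $J_0$ over $\U_0^{l,d}$.
\end{thm}
\begin{proof}
Let $\delta$ denote the change in a quantity when $u_0^*$ is replaced by $u_0$ and the followers react. Applying (\ref{dual}) to $y_0$ and $\delta\bar x_0$, and using (\ref{u0}), we get
\begin{equation}\label{dY0}
\langle Y_0,\delta Y_0\rangle=\E\int_0^T\big(\lambda Q_1\bar\eta\,\delta\bar x_0-\Gamma\,\delta z\big)dt.
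\end{equation}
Applying (\ref{dual}) to $g$ and $\delta\bar x_1$, and using $\delta z=\E[\delta\bar x_1|\F_t^W]$ and the formula for $\nu$, we get
\[
\langle\delta Y_1,L_1\nu\rangle=\E\int_0^T\big(\Gamma\,\delta z-\lambda Q_1\eta\,\delta\bar x_0\big)dt.
\]
The left side is zero, because (\ref{FOC}) holds for both controls of the leader. On the right, $\eta$ may be replaced by $\E[\eta|\F_t^{W,W_0}]=\bar\eta$. Hence $\langle Y_0,\delta Y_0\rangle=0$, and $J_0(u_0)=J_0(u_0^*)+\frac12|\delta Y_0|^2$.
\end{proof}

\begin{remark}\label{exist}
If the solution in Assumption C is unique for every $u_0$, then $J_0$ has a unique minimizer, whether or not (\ref{H}) is solvable. Indeed, solving (\ref{z}), (\ref{frozen}) and the backward equation in (\ref{CC}) in turn makes $\bp_1$ a continuous affine function of $(u_0,u_1)$. So (\ref{ui}) defines a closed affine set of pairs $(u_0,u_1)$. By the closed graph theorem, $u_1^*[u_0]$ and hence $Y_0$ are continuous and affine in $u_0$. Since the first component of $Y_0$ is $\sqrt{R_0}\,u_0$, the functional $J_0$ is continuous and strongly convex.
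\end{remark}

\section{$\varepsilon$-Stackelberg-Nash equilibria analysis}

We use the notion of \cite[Definition 4.1]{SS}. The symbol $u_{-i}$ stands for the controls of the followers other than $i$.

\begin{definition}\label{def}
Decentralized strategies $(u_0^*,u_1^*[\cdot],\dots,u_N^*[\cdot])$ form an $\varepsilon$-Stackelberg-Nash equilibrium of Problem \ref{P} if the following hold with $\varepsilon\to0$ as $N\to\infty$:

(i) for each given $u_0\in\U_0^{l,d}$, every $i$ and every $u_i\in\U_i^{f,d}$,
\[
\cJ_i\big(u_i^*[u_0],u_{-i}^*[u_0]\big)\le\cJ_i\big(u_i,u_{-i}^*[u_0]\big)+\varepsilon;
\]

(ii) $\cJ_0(u_0^*)\le\cJ_0(u_0)+\varepsilon$ for every $u_0\in\U_0^{l,d}$.
\end{definition}

As in the estimates of \cite{SS}, the $\varepsilon$ in (i) may depend on the given $u_0$. Scaling forces this: in a homogeneous game, doubling $u_0$ and the reactions quadruples a follower's best gain. To display the dependence, put
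\[
\kappa(u_0):=\|\bar x_1\|^2+|Y_1|^2,
\]
evaluated at the reaction to $u_0$. This number is finite and does not depend on $N$.

\begin{thm}\label{main}
Let Assumptions \ref{A1}, \ref{A2} and C hold. Let $u_i^*[\cdot]$ be given by (\ref{ui})--(\ref{CC}), and let $u_0^*$ be given by (\ref{u0})--(\ref{H}) or, more generally, be any minimizer of $J_0$ over $\U_0^{l,d}$. Then these strategies form an $\varepsilon$-Stackelberg-Nash equilibrium of Problem \ref{P}. More precisely, (i) holds with $\varepsilon=K\kappa(u_0)/N$, even for all $u_i\in\U_i^{f,c}$, and (ii) holds with $\varepsilon=K\kappa(u_0^*)/N$.
\end{thm}

The proof needs one estimate. Write $\bar x^{(N)}:=\frac1N\sum_i\bar x_i$.

\begin{lemma}\label{coupling}
Let Assumptions \ref{A1} and \ref{A2} hold. For arbitrary $z,u_0,\dots,u_N\in L^2_\F$ and every $k$,
\[
|\cY_k-Y_k|\le K\,\big\|\bar x^{(N)}-z\big\|.
\]
\end{lemma}
\begin{proof}
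Put $e_k:=x_k-\bar x_k$ and $\Delta(t):=\E\int_0^t|x^{(N)}-z|^2ds$. The controls cancel in
\[
de_k=\big(\bA_ke_k+\bE_k(x^{(N)}-z)\big)\cdot d\bw_k,\qquad e_k(0)=0,
\]
so $\E|e_k(t)|^2\le K\Delta(t)$ by (S1). Since $x^{(N)}-z=\frac1N\sum_ie_i+(\bar x^{(N)}-z)$, it follows that
\[
\Delta(t)\le K\int_0^t\Delta(s)\,ds+2\big\|\bar x^{(N)}-z\big\|^2.
\]
Gronwall's inequality gives $\Delta(T)\le K\|\bar x^{(N)}-z\|^2$. By (\ref{Y}) and the bound on the $e_k$, we have $|\cY_k-Y_k|^2\le K\Delta(T)$.
\end{proof}

When the followers use their reactions to $u_0$, the processes $\bar x_i-z$ are, conditionally on $W$, independent, identically distributed and centered. Thus $\|\bar x^{(N)}-z\|^2=\|\bar x_1-z\|^2/N\le\|\bar x_1\|^2/N$, and the lemma gives
\begin{equation}\label{close}
|\cY_k-Y_k|^2\le K\kappa(u_0)/N,\qquad 0\le k\le N.
\end{equation}

\begin{proof}[Proof of the first part of Theorem \ref{main}]
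Fix $u_0$, and let $\cY_i,Y_i$ correspond to the reactions. Suppose that follower $i$ adds $h\in\U_i^{f,c}$ to $u_i^*[u_0]$, and let $\cL_ih$ be the resulting change in $\cY_i$. By linearity, $\cL_ih$ and $L_ih$ are the vectors $\cY_i$ and $Y_i$ of the system in which $u_i=h$, while $\xi_0$, $\xi$, the $\bb_k$, $z$ and all other controls vanish. In that system $\bar x^{(N)}=\eta^h/N$. Lemma \ref{coupling} and (S1) therefore give
\[
|\cL_ih-L_ih|\le\frac KN\|h\|\le\frac KN|\cL_ih|,
\]
where the last step holds because the first component of $\cL_ih$ is $\sqrt{R_1}\,h$. Together with (\ref{FOC}) and (\ref{close}), this yields
\[
\langle\cY_i,\cL_ih\rangle=\langle\cY_i-Y_i,\cL_ih\rangle+\langle Y_i,\cL_ih-L_ih\rangle\ge-r\,|\cL_ih|,\qquad r:=K\sqrt{\kappa(u_0)/N}.
\]
The change in the follower's cost is thus
\[
\langle\cY_i,\cL_ih\rangle+\tfrac12|\cL_ih|^2\ \ge\ \tfrac12\big(|\cL_ih|-r\big)^2-\tfrac12r^2\ \ge\ -\tfrac12r^2.\qedhere
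\]
\end{proof}

\begin{proof}[Proof of the second part of Theorem \ref{main}]
Let the leader use any $u_0\in\U_0^{l,d}$, and let the followers react. Average their equations (\ref{state}) and condition on $\F_t^{W,W_0}$. By (S2), the $dW_i$ integrals disappear and each $u_i^*$ becomes $m$. So $\E[x^{(N)}|\F_t^{W,W_0}]$ solves (\ref{z}) and equals $z$. Conditioning the leader's equation in the same way gives $\E[x_0|\F_t^{W,W_0}]=\bar x_0$. Hence $Y_0=\E[\cY_0|\F_T^{W,W_0}]$ is an orthogonal projection of $\cY_0$, and
\begin{equation}\label{pyth}
\cJ_0(u_0)=J_0(u_0)+\tfrac12|\cY_0-Y_0|^2.
\end{equation}
In particular, $J_0(u_0)\le\cJ_0(u_0)$. Using (\ref{close}) at $u_0^*$ only, we conclude that
\[
\cJ_0(u_0^*)-K\kappa(u_0^*)/N\le J_0(u_0^*)\le J_0(u_0)\le\cJ_0(u_0).\qedhere
\]
\end{proof}

\begin{remark}
By (\ref{close}) and (\ref{pyth}), $\cJ_0(u_0)\to J_0(u_0)$ for each $u_0$. A control $u_0^*$ that does not depend on $N$ therefore satisfies (ii) {\it only if} it minimizes $J_0$. So Theorem \ref{main} covers every case in which the conclusion of \cite[Theorem 4.1]{SS} is true.
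\end{remark}

\section{The original Hamiltonian system and an example}

In \cite[(3.21), (3.27)]{SS}, the followers' mean control is described by
\begin{equation}\label{premise}
m=(K_1+K_2)\E z+K_3-\cR_1^{-1}B_1\varphi,\qquad \dot\varphi=M_1\varphi+\lambda Q_1\E\bar x_0+M_2,\quad\varphi(T)=0.
\end{equation}
The deterministic coefficients are built from the solutions $P_1,P_2$ of the Riccati equations \cite[(3.18), (3.19)]{SS}. We correct two evident misprints there: $K_1$ lacks a minus sign, and one term of (3.19) lacks the factor $\cR_1^{-1}$.

The leader's system \cite[(3.35)]{SS} consists of (\ref{frozen}) for $k=0$, equation (\ref{z}) with $m$ given by (\ref{premise}), formula (\ref{u0}), and the equation for $y_0$ in (\ref{H}) with $\bar\eta$ replaced by a deterministic function $\zeta$, where
\begin{equation}\label{printed}
\left\{\begin{aligned}
d\gamma&=-\big[\Gamma+(A_1+E_1)\gamma+(\widetilde C_1+\widetilde F_1)\widetilde\gamma+(K_1+K_2)\rho\big]dt+\widetilde\gamma\,dW+\gamma_0\,dW_0,\quad\gamma(T)=0,\\
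\dot\zeta&=\cR_1^{-1}B_1\rho-M_1\zeta,\quad\zeta(0)=0,\qquad\rho:=\E\big[B_1\gamma+\widetilde D_1\widetilde\gamma\big].
\end{aligned}\right.
\end{equation}
Our $\gamma,\widetilde\gamma,\zeta$ are called $g,\widetilde h,\eta$ in \cite{SS}.

Relation (\ref{premise}) is derived from the ansatz \cite[(3.13)]{SS}, whose remainder is given no $dW$ integral although its drift depends on $W$. The omitted integrand enters only through $\widetilde C_1$ and $\widetilde D_1$. We first show that no harm is done when both vanish.

In that case, put $S:=(B_1+C_1D_1)P_1$. The objects of \cite{SS} become $\cR_1=R_1+D_1^2P_1$ and
\begin{align*}
&\dot P_1+(2A_1+C_1^2)P_1-\cR_1^{-1}S^2+Q_1=0,\qquad P_1(T)=G_1,\\
&\dot P_2+\big[2A_1+E_1-\cR_1^{-1}B_1(2S+D_1F_1P_1)\big]P_2-\cR_1^{-1}B_1^2P_2^2+\chi=0,\qquad P_2(T)=0,\\
&\chi:=(E_1+C_1F_1)P_1-\cR_1^{-1}SD_1F_1P_1-(1-\lambda)Q_1,\\
&K_1+K_2=-\cR_1^{-1}(S+B_1P_2+D_1F_1P_1),\qquad K_3=-\cR_1^{-1}D_1P_1\sigma_1,\\
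&M_1=\cR_1^{-1}B_1(S+B_1P_2)-A_1,\qquad M_2=-(S+B_1P_2)K_3-(P_1+P_2)b_1-C_1P_1\sigma_1.
\end{align*}
Assumption 3.1 of \cite{SS} is $\chi\ge0$. Under it, $P_1$ and $P_2$ exist on $[0,T]$, since each lies between $0$ and the solution of a linear equation. Assumption 3.2 of \cite{SS} is the determinant condition for unique solvability of the linear boundary value problem for $(\E z,\E\bar x_0,\varphi)$, formed by (\ref{premise}) and the expectations of (\ref{z}) and of the leader's equation (\ref{frozen}).

\begin{mypro}\label{prop}
Let $\widetilde C_1=\widetilde D_1=0$, and let Assumptions \ref{A1}, \ref{A2} and \cite[Assumptions 3.1, 3.2]{SS} hold. Then Assumption C holds with a unique solution, and the control $u_0^*$ from any solution of \cite[(3.35)]{SS} minimizes $J_0$. Hence Theorem \ref{main} applies to the strategies of \cite[Theorem 4.1]{SS}.
\end{mypro}
\begin{proof}
Take a solution of (\ref{ui})--(\ref{CC}) for $i=1$. Put $\hat x:=\E[\bar x_1|\F_t^{W_1}]$, $\mu:=\E z$ and
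\begin{gather*}
\psi:=-\hat p_1-P_1\hat x,\qquad\beta:=-\hat q_1-P_1(C_1\hat x+D_1u_1^*+F_1\mu+\sigma_1),\\
\theta:=B_1\psi+D_1\beta+D_1P_1(F_1\mu+\sigma_1).
\end{gather*}
Then (\ref{ui}) reads $\cR_1u_1^*=-S\hat x-\theta$. By (S2) and the equation for $P_1$,
\begin{align*}
d\psi=\big[&\cR_1^{-1}S\theta-A_1\psi-C_1\beta-C_1P_1(F_1\mu+\sigma_1)-P_1(E_1\mu+b_1)\\
&+Q_1\big(\lambda\E\bar x_0+(1-\lambda)\mu\big)\big]dt+\beta\,dW_1,\qquad\psi(T)=0.
\end{align*}
This linear backward equation has deterministic data, so $\beta=0$ and $\psi$ is deterministic. Substituting $\psi=P_2\mu+\varphi$ and using the equation for $P_2$ gives (\ref{premise}). Thus $(\mu,\E\bar x_0,\varphi)$ solves the boundary value problem, which proves uniqueness.

Conversely, take the solution of that problem. Set $\psi=P_2\mu+\varphi$ and $\beta=0$, and define $u_1^*$ by the feedback $\cR_1u_1^*=-S\hat x-\theta$ in the filtered state equation. Then $\E\hat x$ and $\mu$ solve the same linear equation, so $\E u_1^*$ is the function $m$ in (\ref{premise}). Now solve (\ref{z}), (\ref{frozen}) and the backward equation in (\ref{CC}). By the computation above, $-P_1\hat x-\psi$ solves the same backward equation as $\hat p_1$. The two solutions coincide, which gives (\ref{ui}).

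Finally, take a solution of \cite[(3.35)]{SS}. By uniqueness for the boundary value problem, its $z$ and $\bar x_0$ are those produced by the reactions to $u_0^*$. Let $\delta$ be as in the proof of Theorem \ref{thmL}. It\^o's formula for $\gamma\,\delta z$ and the product rule for $\zeta\,\delta\varphi$ give, respectively, the two equalities
\[
\E\int_0^T\Gamma\,\delta z\,dt=-\int_0^T\cR_1^{-1}B_1\rho\,\delta\varphi\,dt=\E\int_0^T\lambda Q_1\zeta\,\delta\bar x_0\,dt.
\]
Identity (\ref{dY0}) holds with $\zeta$ in place of $\bar\eta$. Therefore $\langle Y_0,\delta Y_0\rangle=0$, and $u_0^*$ minimizes $J_0$.
\end{proof}

For general coefficients, the leader's system has to be changed and Assumption C has to be imposed.

\begin{example}\label{ex}
Let $T=1$, $\tau:=1-t$, $\lambda=1$, $Q_0=Q_1=R_0=R_1=1$ and $G_0=G_1=\xi_0=\xi=0$. For a constant $E_0$, take
\[
dx_0=E_0\,x^{(N)}dt+(1+u_0)\,dW,\qquad dx_i=u_i\,dW.
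\]
The formulas of \cite{SS} give $P_1=\tau$ and $P_2=K_1=K_2=K_3=M_1=M_2=0$, with or without the misprints. The expression required to be nonnegative in \cite[Assumption 3.1]{SS} is $0$. The matrix of the boundary value problem is strictly lower triangular, so the determinant in \cite[Assumption 3.2]{SS} is $1$. Thus all the listed hypotheses of \cite[Theorem 4.1]{SS} hold, and (\ref{premise}) predicts $m=0$.

On the other hand, $\bar x_i$ and $z$ are martingales, so (\ref{CC}) gives
\[
p_i=\tau(\bar x_0-\bar x_i)+\tfrac12E_0\tau^2z,\qquad\widetilde q_i=\tau(1+u_0-u_i^*)+\tfrac12E_0\tau^2m.
\]
Hence (\ref{ui}) holds if and only if $u_i^*$ is deterministic and
\begin{equation}\label{exr}
\big(1+\tau-\tfrac12E_0\tau^2\big)u_i^*=\tau(1+\E u_0).
\end{equation}

(a) Let $E_0=0$. The system \cite[(3.35)]{SS} gives $z=\zeta=0$, $y_0=-\tau\bar x_0$ and $\widetilde z_0=-\tau(1+u_0^*)$. Its strategy is therefore $u_0^*=-\tau/(1+\tau)$. By (\ref{exr}), for deterministic $u_0$ and every $N$,
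\[
\cJ_0(u_0)=\frac12\int_0^1\big[u_0^2+a(1+u_0)^2\big]dt,\qquad a:=\frac{\tau}{(1+\tau)^2}.
\]
The unique minimizer of this integral is $-a/(1+a)$. It solves (\ref{u0})--(\ref{H}) with $\nu=a/(1+a)$, and it differs from $-\tau/(1+\tau)$ for all $t<1$. So the strategy of \cite{SS} loses a positive amount that does not depend on $N$, and Definition \ref{def}(ii) fails.

If the followers use instead the feedback law of \cite{SS}, which here is $u_i=0$, then (i) fails. Indeed, for deterministic $u_i$ their cost is $\frac12\int_0^1[u_i^2+\tau(1+u_0^*-u_i)^2]dt$. This does not depend on $N$ and is not minimal at $u_i=0$.

(b) Let $E_0=4$ and $u_0=0$. Then (\ref{exr}) reads $t(3-2t)u_i^*=1-t$, which has no solution in $L^2(0,1)$. So Assumption C does not follow from the assumptions listed in \cite{SS}.
\end{example}

\section{Conclusion}

Under Assumptions \ref{A1}, \ref{A2} and C, every limiting equilibrium is an $O(1/N)$-Stackelberg-Nash equilibrium of the finite game. A follower gains little by deviating, because the follower's cost is strongly convex and has a gradient of order $1/\sqrt N$ at the limiting strategy. The leader gains little, because the finite-population cost never falls below the limiting cost and exceeds it by $O(1/N)$ at the limiting optimum.

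We have not given conditions on the coefficients that ensure Assumption C when $\widetilde C_1$ or $\widetilde D_1$ is nonzero, nor studied the general solvability of (\ref{H}). Feedback representations in that case also remain to be worked out.

\begin{thebibliography}{99}

\bibitem{BFH} A. Bensoussan, X. Feng, J. Huang, Linear-quadratic-Gaussian mean-field-game with partial observation and common noise. {\it Math. Control Relat. Fields}, 11: 23--46, 2021.

\bibitem{CS} W. Chen, J. Shi, General leader-follower linear-quadratic stochastic graphon games with indefinite control weights. arXiv:2609.24185, 2026.

\bibitem{CSW} W. Cong, J. Shi, B. Wang, Linear-quadratic Stackelberg mean field games and teams with arbitrary population sizes. arXiv:2412.16203, 2024.

\bibitem{FMP} N. Fontana, M. Martini, H. Pham, Linear-quadratic mean field games with Volterra dynamics. arXiv:2610.37622, 2026.

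\bibitem{HW} J. Huang, S. Wang, A class of mean-field LQG games with partial information. arXiv:1403.5859, 2014.

\bibitem{HMC} M. Huang, R.P. Malham\'e, P.E. Caines, Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle. {\it Commun. Inf. Syst.}, 6: 221--252, 2006.

\bibitem{HY} M. Huang, X. Yang, Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168, 2021.

\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games. {\it Jpn. J. Math.}, 2: 229--260, 2007.

\bibitem{LNW} M. Li, T. Nie, Z. Wu, Linear-quadratic large-population problem with partial information: Hamiltonian approach and Riccati approach. arXiv:2203.10481, 2022.

\bibitem{MB} J. Moon, T. Ba\c{s}ar, Linear quadratic mean field Stackelberg differential games. {\it Automatica}, 97: 200--213, 2018.

\bibitem{NCMH} M. Nourian, P.E. Caines, R.P. Malham\'e, M. Huang, Mean field LQG control in leader-follower stochastic multi-agent systems: likelihood ratio based adaptation. {\it IEEE Trans. Automat. Control}, 57: 2801--2816, 2012.

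\bibitem{Po} B.T. Polyak, Gradient methods for the minimisation of functionals. {\it USSR Comput. Math. Math. Phys.}, 3: 864--878, 1963.

\bibitem{SS} Y. Si, J. Shi, Linear-quadratic mean field Stackelberg stochastic differential game with partial information and common noise. arXiv:2405.03102, 2024.

\bibitem{Sz} A.-S. Sznitman, Topics in propagation of chaos. In {\it \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. 1464, 165--251, Springer, 1991.

\bibitem{Xi} J. Xiong, {\it An Introduction to Stochastic Filtering Theory}. Oxford University Press, 2008.

\bibitem{Yong} J. Yong, A leader-follower stochastic linear quadratic differential game. {\it SIAM J. Control Optim.}, 41: 1015--1041, 2002.

\bibitem{YZ} J. Yong, X.Y. Zhou, {\it Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, 1999.

\end{thebibliography}
\end{document}
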